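# Instance-Optimal Recovery for Tensor-on-Tensor Regression with Tensor Train Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor-on-tensor (ToT) regression each covariate produces a whole tensor of responses, which ought to reduce the number of observations required. We quantify this reduction for every coefficient tensor and attain it in polynomial time. To a coefficient of rank $r$ at a cut of its tensor train (TT) we attach an explicit number $m_\star$. With fewer than $m_\star$ observations, no design identifies it among tensors of rank at most $r$ at that cut. With $O(r^4m_\star)$ Gaussian observations, a rescaled iterative hard thresholding (IHT) algorithm followed by least squares recovers it stably. No initial point or incoherence is assumed, and the sample size contains no condition number or logarithm. For generic trains of fixed rank with $N$ covariate modes and $M\le N$ response modes paired with them, all of size $d$, this gives $O(d^{(N-M)/2})$ observations at a balanced cut. A low-degree lower bound matches this exponent at fixed order. For long trains with bounded mode sizes and ranks, we also give a polynomial-time initialization from $2^{\epsilon(N+M)}$ observations. It applies to any arrangement of the modes and to ring and grid networks.

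## I. Introduction

Tensor-on-tensor regression [2] is linear regression in which both covariates and responses are multiway arrays. One observes

$$Y_k=X^\star(B_k)+E_k,\qquad k=1,\dots,m,\tag{1}$$

where $B_k$ has order $N$, the response $Y_k$ and noise $E_k$ have order $M$, and the linear map $X^\star$ is a tensor of order $N+M$. The TT format [3] compresses it as

$$X^\star(s_1,u_1,\dots,s_K,u_K)=X_1(s_1,u_1)\cdots X_K(s_K,u_K),\tag{2}$$

with $X_j(s_j,u_j)\in\mathbb R^{r_{j-1}\times r_j}$ and $r_0=r_K=1$. Site $j$ has a covariate index $s_j\in[d_j]$ and a response index $u_j\in[e_j]$, one of which may be trivial. Placing all covariate modes first gives the model of Qin and Zhu [1]. Pairing the modes gives the TT-matrices of tensorized neural networks [4], whose rank-one case is multilinear regression [5].

Qin and Zhu prove a restricted isometry property (RIP) from polynomially many observations and study the local convergence of two algorithms. Two questions remain. First, they note that tensor responses should save observations, but their RIP bound is the one for a scalar response. Second, their global guarantee needs a spectral initialization bound that does not hold as stated (Remark 1). Indeed, for scalar responses, matrix sensing at the middle cut uses about $d^{N/2}$ observations [7], and Luo and Zhang [6] give low-degree evidence that this is necessary at fixed order. They provide initializations for four special cases and describe the general ToT case as difficult.

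**Table I.** Observations used by polynomial-time methods.

| Coefficient | Sufficient | Lower bound |
|---|---|---|
| Scalar response, fixed rank [6], [7] | $O(d^{N/2})$ | same exponent (low degree, fixed order) |
| Any tensor of rank $r$ at a cut | $O(r^4m_\star)$ | $m_\star$ (every design and method) |
| Generic paired train, fixed rank, balanced cut | $O(d^{(N-M)/2})$ | same exponent (low degree, fixed order) |
| Any train, fixed $d,r$ (initialization) | $2^{\epsilon K}$ | — |

**Our contributions:** We determine, up to a polynomial in the rank, how many observations each coefficient requires when its rank at a cut is known.

**Statistical Guarantees.** The answer depends on two integers, which we call response ranks (Theorems 1 and 2). Corollary 1 computes them for generic trains, where each response mode cancels one covariate mode. At a cut, (1) is regression with a sum of Kronecker products. Such models were studied for low-dimensional covariates in [8] and for completely positive maps in [9].

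**Algorithmic Guarantees.** We first recover every low-rank coefficient outside two small response subspaces (Theorem 5), and then repair those subspaces (Theorem 6). This two-stage plan, including unknown exceptional sets, comes from the matrix completion algorithm of Kelner, Li, Liu, Sidford and Tian [10]. Their method discards rows and columns, draws new samples as it iterates, and assumes quantitative subspace regularity for full recovery. We instead rescale response directions, in the spirit of radial isotropy and operator scaling [11], [12]. A log-determinant potential controls the total rescaling. This keeps the iterates at rank $r$ and makes the sample size independent of accuracy and conditioning. Theorem 7 uses all the cuts to go below the one-cut threshold for long trains.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j$ for singular values. Projections are orthogonal, and their corank is the dimension of their kernel. The constants $C,c>0$ are absolute unless stated otherwise. For $R=(R_k)_{k\le m}$ put $\langle R,R'\rangle_m=\frac1m\sum_k\langle R_k,R'_k\rangle$, with norm $\|\cdot\|_m$. Let $\mathcal AZ=(Z(B_k))_k$, and define $\mathcal A^\dagger$ by $\langle Z,\mathcal A^\dagger R\rangle=\langle\mathcal AZ,R\rangle_m$. Gaussian covariates have independent $\mathcal N(0,1)$ entries. Running times count real arithmetic operations and singular value decompositions (SVDs).

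## II. Statistical Guarantees for TT-ToT Regression

### A. Tensor Train Decomposition

Cut (2) between two sites. Let $n_1,n_2$ be the total covariate dimensions on the two sides, and $q_1,q_2$ the total response dimensions. Then $B\in\mathbb R^{n_1\times n_2}$ and

$$X^\star(B)=\sum_{\alpha=1}^rA_\alpha BF_\alpha^\top,\qquad A_\alpha\in\mathbb R^{q_1\times n_1},\quad F_\alpha\in\mathbb R^{q_2\times n_2}.$$

Write $A\otimes F$ for the operator $B\mapsto ABF^\top$, and identify it with $\mathrm{vec}(A)\mathrm{vec}(F)^\top$. By linearity, this identifies every operator $Z$ with its unfolding at the cut. Ranks, norms, row and column spaces, matrix products and the truncated SVD $[Z]_s$ all refer to this unfolding. There are two exceptions: $P\cdot Z\cdot Q$ denotes $B\mapsto PZ(B)Q$, and $\|Z\|_{\rm op}=\max_{\|B\|_F=1}\|Z(B)\|_F$.

Let $r\ge1$ be the rank of $X^\star$. Its column and row spaces are $\mathcal U_1=\mathrm{span}\{A_\alpha\}$ and $\mathcal U_2=\mathrm{span}\{F_\alpha\}$. Define the **response ranks** and the threshold by

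$$\rho_i=\min_{0\ne A\in\mathcal U_i}\mathrm{rank}(A),\qquad m_\star=\max\Big\{\frac{n_1}{\rho_2},\frac{n_2}{\rho_1}\Big\}\ge1 .$$

By compactness, every $X^\star$ has a margin $\beta\in(0,1]$ such that

$$\sigma_r(X^\star)\ge\beta,\qquad \sigma_{\rho_i}(A)\ge\beta\|A\|_F/\sqrt{\rho_i}\quad(A\in\mathcal U_i,\ i=1,2).\tag{3}$$

### B. Statistical Guarantees

**Theorem 1 (Necessary sample size).** *If $m<m_\star$, then for any covariates there are operators of rank at most $r$, arbitrarily far from $X^\star$, with the same noiseless responses.*

*Proof.* Suppose $m\rho_1<n_2$; the other case is symmetric. Take $A\in\mathcal U_1$ of rank $\rho_1$. The matrices $AB_k$ have a common null vector $x\ne0$. For every $w$, the operator $X^\star+A\otimes(wx^\top)$ has the same responses, and its column space lies in $\mathcal U_1$. ∎

Our main result shows that this is the only obstruction, statistical or computational, up to a factor $O(r^4)$.

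**Theorem 2 (Instance-optimal recovery).** *Let $\|X^\star\|_F\le1$, $\kappa\ge2$ and $p,\zeta\in(0,1)$. Suppose the pairs $(B_k,E_k)$ are independent, the covariates are Gaussian, and $\mathbb E\|E_k\|_F^2\le\zeta^2$. If*

$$m\ge C\kappa r^4m_\star,$$

*then an algorithm given $r,\rho_1,\rho_2,\kappa,p,\zeta$ returns, with probability at least $1-p-e^{-n_1-n_2}$, an estimate satisfying*

$$\|\widehat X-X^\star\|_F\le\Big(\frac{2r}{\beta p}\Big)^{C}\zeta^{1-1/\kappa},\tag{4}$$

*provided the right side is at most one. Its running time is polynomial in $m$, $n_1n_2q_1q_2$ and $\log(2/\zeta)$.*

The proof is completed in Section VII of the supplementary material. Without noise, take $\kappa=2$ and $\zeta$ as small as desired. The same $O(r^4m_\star)$ observations then give any accuracy, and $\beta$ affects only the running time, through $\log(1/\beta)$. With noise, taking $\kappa$ of order $\log(1/\zeta)$ makes (4) linear in $\zeta$. The algorithm may also be run with lower bounds on the $\rho_i$ in place of their values.

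As an example, take the normalized $N$-fold Kronecker power of $\mathrm{diag}(1,\xi)$, with $N$ even and $\xi>0$ tiny. Nearly all the response energy lies in one entry. Nevertheless $m_\star=1$ at the middle cut, so a constant number of observations suffices.

**Corollary 1 (Generic trains).** *Suppose $e_j\le d_j$ for all $j$. For almost every choice of cores with bond dimension $r$, every cut satisfies*

$$\rho_i\ge\max\{1,q_i-r+1\}\ge q_i/r.$$

*In particular, suppose there are $N$ covariate modes and $M$ response modes, all of size $d$, and a cut has $(N+M)/2$ modes on each side. Then $O(r^5d^{(N-M)/2})$ observations suffice in Theorem 2 with $\kappa=2$. If $M=N$ and $d^{N/2}\ge2r$, then $O(r^4)$ suffice.*

The proof is in Section VIII. If no cut is exactly balanced, the most balanced one costs at most another factor $d$.

The corollary covers the ordering of [1] when $M=1$ and the last rank is unconstrained, since the last two sites can be merged. For $N=3$ and fixed $r$, it gives $O(d)$ observations, against $d^{3/2}$ for a scalar response. In general, that ordering forces $m_\star\ge(d^N/r_N)^{1/2}$. Section III-C treats it for large $N$.

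Theorem 1 concerns one rank constraint. The next result gives evidence that, at fixed order, the other constraints do not improve the exponent for efficient algorithms. Let $N>M$. Let $X^\star$ be a Kronecker product of $N-M$ uniform unit row vectors in $\mathbb R^d$ and $M$ uniform $d\times d$ permutation matrices, all independent. This train has ranks one and $\rho_i=q_i$. Let $\mathbb P$ be the law of the noiseless data with Gaussian covariates. Under $\mathbb Q$, all entries of all $B_k,Y_k$ are independent standard Gaussians.

**Theorem 3 (Low-degree bound).** *For $\ell\ge2$, every polynomial $f$ of degree at most $2\ell$ satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{Var}_{\mathbb Q}(f)\sum_{j=1}^{\ell}\big(m\ell^{3N}d^{-(N-M)/2}\big)^j.$$

The proof is in Section VIII. For fixed $N$ and $m\le d^{(N-M)/2-\epsilon}$, the sum tends to zero at polylogarithmic degree. An accurate estimator would distinguish the two laws using a held-out observation. This is evidence of hardness in the sense of [13], rather than a lower bound for all algorithms.

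## III. Optimization Methods for TT-ToT Regression

### A. Balanced iterative hard thresholding

At these sample sizes the usual RIP can fail, because an operator with few response directions may vanish on all the covariates. We measure such concentration by the marginals

$$L_1(Z)=\mathbb E\,Z(G)Z(G)^\top,\qquad L_2(Z)=\mathbb E\,Z(G)^\top Z(G),$$

where $G$ is standard Gaussian. These are Gram matrices of reshapings of $Z$. For data, put $L_1(R)=\frac1m\sum_kR_kR_k^\top$ and $L_2(R)=\frac1m\sum_kR_k^\top R_k$. Given real numbers $t_1,t_2>0$, let

$$\mu(Z)=t_1\|L_1(Z)\|+t_2\|L_2(Z)\|.$$

**Theorem 4 (Weighted RIP).** *Let $\theta\in(0,1]$ and $m\ge C\theta^{-4}\max\{n_1/t_2,n_2/t_1\}$. For Gaussian covariates, with probability at least $1-e^{-n_1-n_2}$, all rank-one $Z,Z'$ satisfy*

$$|\langle\mathcal AZ,\mathcal AZ'\rangle_m-\langle Z,Z'\rangle|\le\theta\sqrt{\|Z\|_F^2+\theta^2\mu(Z)}\sqrt{\|Z'\|_F^2+\theta^2\mu(Z')}.\tag{5}$$

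The proof is in Section V. From now on $\theta=c_0/r$, for a sufficiently small absolute constant $c_0$.

The algorithm stores the responses $Y$, operators $X,Z,W$, and matrices $P_1,P_2$. A *halving* on side $i$ along a unit vector $v$ applies $I-\frac12vv^\top$ to the responses of all stored objects. It acts on the left if $i=1$ and on the right if $i=2$. It also replaces $P_i$ by $(I-\frac12vv^\top)P_i$.

For an expression $Q$ in the stored objects, $\mathsf{Balance}(Q)$ is the following loop. While $t_i\|L_i(Q)\|>1$ for some $i$, halve on side $i$ along a top eigenvector of $L_i(Q)$, and recompute $Q$.

**Balanced IHT.** Start from $X=0$, $P_i=I$ and $\nu=\nu_0$. Repeat $T\ge1$ times:

1. Run $\mathsf{Balance}((Y-\mathcal AX)/\nu)$.
2. Set $Z=[\mathcal A^\dagger(Y-\mathcal AX)]_{2r}$ and run $\mathsf{Balance}(Z/\nu)$.
3. Set $W=X+Z$ and $\omega=60\sqrt\theta\,\nu$. Run $\mathsf{Balance}(2\sqrt\theta\,W^\natural)$, where $W^\natural=W(\omega^2I+W^\top W)^{-1/2}$.
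4. Set $X=[W]_r$ and replace $\nu$ by $\nu/2$.

Return $\widetilde X=P_1^{-1}\cdot X\cdot P_2^{-\top}$.

**Theorem 5 (Partial recovery of every coefficient).** *Assume (5). Let $X^\star$ be any operator of rank at most $r$, and suppose $\|Y\|_m\le\nu_0$ and $\|E\|_m\le\sqrt\theta\,2^{-T}\nu_0$. Then balanced IHT makes at most $26t_iT$ halvings on side $i$. For every $\kappa\ge1$, there are projections $\Pi_i$ of corank at most $53\kappa t_i$ such that*

$$\|\Pi_1\cdot(\widetilde X-X^\star)\cdot\Pi_2\|_F\le3\nu_0\,2^{-T(1-1/\kappa)}.$$

The proof is in Section VI. The statement is deterministic, so one design serves all coefficients. The coranks do not grow with $T$.

### B. Recovering the exceptional directions

The projections in Theorem 5 are unknown to the algorithm. We use three new batches to find and repair the missing directions. By symmetry, assume $\rho_1\le\rho_2$.

1. Stack $m_1=\lceil\rho_2/\rho_1\rceil$ residuals $Y_k-\widetilde X(B_k)$ vertically. Let $\widehat\Pi$ project away from the top $\lfloor\rho_2/2\rfloor$ right singular vectors of the stack.
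2. On $\lceil8rn_1/\rho_2\rceil$ observations, fit $Y_k\widehat\Pi$ by least squares over operators whose row space lies in that of $\widetilde X\cdot\widehat\Pi$.
3. On $\lceil8rn_2/\rho_1\rceil$ observations, fit $Y_k$ by least squares over operators whose column space lies in that of the previous fit. Return this fit $\widehat X$.

**Theorem 6 (Full recovery).** *In the model of Theorem 2, let $\widetilde X$ be fixed and of rank at most $r$. Suppose $\|\Pi_1\cdot(\widetilde X-X^\star)\cdot\Pi_2\|_F\le\varepsilon$, where $\varepsilon\ge\zeta$ and $\Pi_i$ has corank at most $\rho_i/8$. Then, with probability at least $1-p/2$,*

$$\|\widehat X-X^\star\|_F\le(2r/(\beta p))^C\varepsilon,$$

*provided the right side is at most one.*

The proof is in Section VII.

### C. Initialization for long trains

**Remark 1.** The bound of [1, Theorem 6] fails in the following example. Take a scalar response, no noise, a unit rank-one $X^\star$, fixed $d\ge2$ and $m=N^4$. That bound, with [1, Theorem 1], would make the error of TT-SVD applied to $\mathcal A^\dagger Y$ tend to zero as $N\to\infty$.

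However, $\mathcal A^\dagger Y$ is proportional to $G+\lambda X^\star$, with $G$ standard Gaussian and $\lambda=O(\sqrt m)$ in probability. The Gram matrix of its first unfolding is therefore proportional to $G_1G_1^\top+O(m)$, where $G_1$ is the first unfolding of $G$. The matrix $(G_1G_1^\top-d^{N-1}I)/d^{(N-1)/2}$ converges in law to the Gaussian orthogonal ensemble, and $m=o(d^{(N-1)/2})$. Hence the first TT-SVD factor has an asymptotically uniform direction, and the error does not tend to zero.

The next theorem is a replacement for bounded mode sizes and ranks. It trades time for samples, as is familiar in tensor PCA [14], using a Dantzig selector [15].

**Theorem 7 (Long trains).** *Fix $d,r$ and $\epsilon>0$. Let $X^\star$ have the form (2), with $d_j,e_j\le d$, ranks at most $r$ and $\|X^\star\|_F\le1$. Let the covariates be Gaussian, with independent $\mathcal N(0,\gamma^2)$ noise entries. There is $C=C(d,r,\epsilon)$ such that a linear program of size $C^K$ returns, with probability at least $1-e^{-K}$, an estimate satisfying*

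$$\|\widehat X-X^\star\|_F^2\le C\,2^{\epsilon K}\,\frac{\|X^\star\|_{\rm op}+\gamma}{\sqrt m}.$$

*The same holds for tensor rings and square-grid networks with $K$ sites and bond dimension at most $r$.*

The proof is in Section IX. The size $C^K$ is polynomial in the number of entries of $X^\star$, although the exponent is large. For bounded $\gamma$, taking $m=2^{6\epsilon K}$ gives error $O(2^{-\epsilon K})$ for every train, including those of [1]. If $X^\star$ is a multiple of an orthogonal TT-matrix and $\gamma=O(d^{-N/2})$, a single observation already gives exponentially small error.

### D. Refinement to the parametric rate

Either estimator can be refined by a Gauss–Newton step, as in the Tucker analysis of [6]. Round the estimate by TT-SVD to the ranks of $X^\star$. Then solve least squares over the span $\mathcal T$ of the trains obtained by changing one core. Let $D=\sum_jd_je_jr_{j-1}r_j$, and let $\underline\sigma$ be the smallest nonzero singular value of $X^\star$ over all cuts.

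**Proposition 1.** *Start from a fixed estimate with error $\varepsilon$. Use $m'\ge CD$ new observations with Gaussian covariates and independent $\mathcal N(0,\gamma^2)$ noise entries. With probability at least $1-2e^{-D}$, the new error is at most*

$$C\big(K^{3/2}\varepsilon^2/\underline\sigma+\gamma\sqrt{D/m'}\big).$$

The proof is in Section IX. Once $\varepsilon$ and $\gamma\sqrt{D/m'}$ are below $c\underline\sigma/K^{3/2}$, repeated steps converge quadratically to the level $O(\gamma\sqrt{D/m'})$.

## IV. Conclusion

Given the rank at one cut, two response ranks determine the sample complexity of each ToT coefficient up to $O(r^4)$, and a polynomial-time algorithm attains this bound. For generic paired trains, the resulting exponent depends on $N-M$. For long trains with bounded local dimensions, an arbitrarily small exponential rate suffices for initialization.

We have not determined the best power of $r$. The algorithms also work with dense tensors, and we have not tested them numerically. It remains open whether polynomially many Gaussian observations allow polynomial-time recovery in the ordering of [1].

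# Supplementary Material

We use the Hanson–Wright inequality [16]. For a standard Gaussian vector $g$, a matrix $J$ and $x>0$,

$$|g^\top Jg-\mathrm{tr}J|\le C(\|J\|_F\sqrt x+\|J\|x)\tag{6}$$

with probability at least $1-2e^{-x}$.

## V. Proof of Theorem 4

For $J_i\in\mathbb R^{n_i\times n_i}$, define the bilinear form

$$\mathcal E(J_1,J_2)=\frac1m\sum_k\langle B_k,J_1B_kJ_2^\top\rangle-\mathrm{tr}J_1\,\mathrm{tr}J_2.$$

First let $J_i=U_iV_i^\top$, where $U_i,V_i\in\mathbb R^{n_i\times l_i}$ have spectral norm at most one. Put $h=n_1l_1+n_2l_2$. Each of these four unit balls has a $1/8$-net of size at most $17^{n_il_i}$. By multilinearity, the supremum of $|\mathcal E|$ is at most twice its maximum over the nets.

The matrix of the quadratic form has Frobenius norm at most $\sqrt{l_1l_2/m}$ and spectral norm at most $1/m$. Apply (6) with $x=9h$ and take a union bound. Outside an event of probability $2e^{-3h}$, all such $J_1,J_2$ satisfy

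$$|\mathcal E(J_1,J_2)|\le C\Big(\sqrt{\frac{l_1l_2h}{m}}+\frac hm\Big)\le\theta l_1l_2+\frac{Ch}{\theta m}\le\theta l_1l_2+\theta^3(t_2l_1+t_1l_2).$$

The failure probabilities sum over $l_1,l_2\ge1$ to at most $e^{-n_1-n_2}$.

By its SVD, any matrix $J$ is a combination of partial isometries of ranks $l=1,2,\dots$ with weights $\sigma_l-\sigma_{l+1}$. These weights sum to $\|J\|$, and their products with $l$ sum to $\|J\|_*$. Hence, for all $J_1,J_2$,

$$|\mathcal E(J_1,J_2)|\le\theta\big(\|J_1\|_*\|J_2\|_*+\theta^2t_2\|J_1\|_*\|J_2\|+\theta^2t_1\|J_1\|\|J_2\|_*\big).$$

For $Z=A\otimes F$ and $Z'=A'\otimes F'$, the left side of (5) is $|\mathcal E(A^\top A',F^\top F')|$. We have $\|A^\top A'\|_*\le\|A\|_F\|A'\|_F$, and likewise for $F$. Also $L_1(Z)=\|F\|_F^2AA^\top$ and $L_2(Z)=\|A\|_F^2FF^\top$. Cauchy–Schwarz over the three terms gives (5). ∎

## VI. Proof of Theorem 5

The function $\sqrt\mu$ is a norm. Multiplying responses on either side by contractions commutes with $\mathcal A$. It does not increase singular values, $\|\cdot\|_m$ or $\|L_i(\cdot)\|$.

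If $Z=\sum_{\alpha\le s}Z_\alpha$ is an SVD, then $L_i(Z)=\sum_\alpha L_i(Z_\alpha)$, so $\mu(Z_\alpha)\le\mu(Z)$. For $s\le1/\theta$, Cauchy–Schwarz gives

$$\sum_\alpha\sqrt{\|Z_\alpha\|_F^2+\theta^2\mu(Z_\alpha)}\le\sqrt s\sqrt{\|Z\|_F^2+\theta\mu(Z)}.\tag{7}$$

Together with (5), this yields

$$\big|\|\mathcal AZ\|_m^2-\|Z\|_F^2\big|\le\theta s\big(\|Z\|_F^2+\theta\mu(Z)\big).\tag{8}$$

### A. A small residual controls most response directions

**Lemma 1.** *If $\mathrm{rank}\,\Delta\le2r$ and $\|\mathcal A\Delta\|_m\le2$, there are projections $\Pi_i$ of corank at most $\theta t_i$ such that $\Delta_0=\Pi_1\cdot\Delta\cdot\Pi_2$ satisfies*

$$\|\Delta_0\|_F^2\le8,\qquad t_i\|L_i(\Delta_0)\|\le8/\theta.$$

*Proof.* Put $\tau=8/\theta$. Over $0\prec S_i\preceq I$, maximize

$$\frac\tau{t_1}\log\det S_1+\frac\tau{t_2}\log\det S_2-\|\Delta_1\|_F^2,\qquad\Delta_1=S_1^{1/2}\cdot\Delta\cdot S_2^{1/2}.$$

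A maximizer exists, since the objective tends to $-\infty$ when either determinant tends to zero.

Fix the optimal $S_2$ and diagonalize $L=L_1(\Delta\cdot S_2^{1/2})$, with eigenvalues $\lambda_j$. Then $\|\Delta_1\|_F^2=\mathrm{tr}(S_1L)$. By Hadamard's determinant inequality, the optimal $S_1$ is diagonal, with entries $\min\{1,\tau/(t_1\lambda_j)\}$. Thus $L_1(\Delta_1)$ has eigenvalues $\min\{\lambda_j,\tau/t_1\}$.

The same argument applies on side 2. Hence $t_i\|L_i(\Delta_1)\|\le\tau$, and $S_i$ has at most $t_i\|\Delta_1\|_F^2/\tau$ eigenvalues below one. Since $\|\mathcal A\Delta_1\|_m\le2$, inequality (8) gives

$$\|\Delta_1\|_F^2\le4+2c_0(\|\Delta_1\|_F^2+16),$$

so $\|\Delta_1\|_F^2\le8$. Let $\Pi_i$ project onto $\ker(I-S_i)$. Then $\Delta_0=\Pi_1\cdot\Delta_1\cdot\Pi_2$, and all the claims follow. ∎

### B. The gradient step

**Lemma 2.** *Let $R=\mathcal A\Delta+E$, with $\mathrm{rank}\,\Delta\le2r$, $\|E\|_m\le\sqrt\theta$, $\|R\|_m\le1$ and $t_i\|L_i(R)\|\le1$. The operator $\Delta_0$ of Lemma 1 satisfies*

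$$\|R-\mathcal A\Delta_0\|_m\le3\sqrt\theta,\qquad\|\mathcal A^\dagger R-\Delta_0\|\le30\sqrt\theta.$$

*Proof.* We have $R-\mathcal A\Delta_0=(R-\Pi_1R\Pi_2)+\Pi_1E\Pi_2$. The first term has squared norm at most $\sum_i\theta t_i\|L_i(R)\|\le2\theta$. This proves the first bound.

For the second, we test against $A\otimes F$ with $\|A\|_F=\|F\|_F=1$. Take SVDs $A=\sum_ja_ju_jx_j^\top$ and $F=\sum_lf_lv_ly_l^\top$. Define weights $w_j=t_1a_j^2$ and $w'_l=t_2f_l^2$, which sum to $t_1$ and $t_2$. Call an index *heavy* if its weight exceeds $\theta^{-2}$, and *light* otherwise. Side $i$ has at most $\theta^2t_i$ heavy indices.

Split $A\otimes F=Z^\flat+Z'+Z''$. Here $Z^\flat$ contains the pairs $(j,l)$ with both indices light, $Z'$ those with $j$ heavy, and $Z''$ those with $j$ light and $l$ heavy.

*The light part.* We have $\|Z^\flat\|_F^2+\theta^2\mu(Z^\flat)\le3$, so $\|\mathcal AZ^\flat\|_m\le\sqrt2$. Also $\|\Delta_0\|_F^2+\theta\mu(\Delta_0)\le24$. By the first bound, (5) and (7),

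$$|\langle Z^\flat,\mathcal A^\dagger R-\Delta_0\rangle|\le3\sqrt{2\theta}+\theta\sqrt{3\cdot2r\cdot24}\le17\sqrt\theta.$$

*The heavy parts.* The operator $Z'$ uses at most $\theta^2t_1$ left response directions. Therefore

$$|\langle Z',\Delta_0\rangle|\le\big(\theta^2t_1\|L_1(\Delta_0)\|\big)^{1/2}\le\sqrt{8\theta}.$$

Put $b_{jl}=\frac1m\sum_k(x_j^\top B_ky_l)^2$ and $c_{jl}=\frac1m\sum_k(u_j^\top R_kv_l)^2$. For index sets $I,J$, apply (5) with both arguments equal to $(\sum_Iu_jx_j^\top)\otimes(\sum_Jv_ly_l^\top)$. This gives

$$\sum_{I\times J}b_{jl}\le2|I||J|+\theta^3(t_1|J|+t_2|I|).$$

Take $I=\{j\text{ heavy}:w_j>\lambda\}$ and $J=\{l:w'_l>\lambda\}$, and integrate over $\lambda>0$:

$$\sum_{j\text{ heavy},\,l}\min(w_j,w'_l)\,b_{jl}\le(2\theta^2+2\theta^3)t_1t_2\le4\theta^2t_1t_2.$$

The array $c$ has row sums at most $1/t_1$ and column sums at most $1/t_2$. Hence $\sum_{j,l}\max(w_j,w'_l)\,c_{jl}\le2$. Since $t_1t_2a_j^2f_l^2=\min(w_j,w'_l)\max(w_j,w'_l)$, Cauchy–Schwarz gives

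$$|\langle\mathcal AZ',R\rangle_m|\le\sum_{j\text{ heavy},\,l}a_jf_l\sqrt{b_{jl}c_{jl}}\le\sqrt8\,\theta.$$

Both estimates hold for $Z''$ with the sides exchanged. The total is at most $(17+4\sqrt8)\sqrt\theta\le30\sqrt\theta$. ∎

### C. One round halves the residual

We show that $\|Y-\mathcal AX\|_m\le\nu$ is preserved. Normalize $\nu=1$. In the analysis, every halving is also applied to $X^\star$, to $E$ and to all auxiliary objects.

After Step 1, Lemma 2 applies to $R=Y-\mathcal AX$ and $\Delta=X^\star-X$. Since $Z$ is a best rank-$2r$ approximation of $\mathcal A^\dagger R$ in spectral norm,

$$\|Z-\Delta_0\|\le\omega,\qquad\|Z-\Delta_0\|_F\le2\sqrt r\,\omega,\qquad\|Z\|_F\le4.\tag{9}$$

After Step 2, also $\mu(Z)\le2$. Later halvings preserve these bounds, the bounds on $\Delta_0$, and the bound on $R-\mathcal A\Delta_0$. After Step 3,

$$\|L_i(W^\natural)\|\le1/(4\theta t_i).\tag{10}$$

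Let $\Pi'_i$ project away from the image of $\ker\Pi_i$ under the halvings of Steps 2 and 3. Its corank is at most $\theta t_i$, and $\Pi'_1\cdot(\Delta-\Delta_0)\cdot\Pi'_2=0$. Since $X^\star-W=\Delta-Z$ and $\mathrm{rank}\,X^\star\le r$, (9) implies

$$\sigma_{r+1}(\Pi'_1\cdot W\cdot\Pi'_2)\le\omega.$$

Let $W_+$ be the part of the SVD of $W$ with singular values at least $\omega$. The projection onto its column space is dominated by $2W^\natural W^{\natural\top}$. By (10), any $A$ in that space with $\|A\|_F=1$ satisfies

$$\|(I-\Pi'_1)A\|_F^2\le2\,\mathrm{tr}\big((I-\Pi'_1)L_1(W^\natural)\big)\le1/2.$$

The same holds on side 2. Consequently,

$$\tfrac12\sigma_{r+1}(W_+)\le\sigma_{r+1}(\Pi'_1\cdot W_+\cdot\Pi'_2)\le2\omega.$$

Thus $H=W-[W]_r$ has spectral norm at most $4\omega$ and rank at most $2r$. Each of its singular values is at most $\sqrt{17}\,\omega$ times the corresponding singular value of $W^\natural$. Hence $L_i(H)\preceq17\omega^2L_i(W^\natural)$, and (10) gives $\mu(H)\le C$.

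The new residual is $(R-\mathcal A\Delta_0)+\mathcal A\Xi$, where $\Xi=\Delta_0-Z+H$. The preceding bounds give

$$\mathrm{rank}\,\Xi\le6r,\qquad\|\Xi\|_F\le8\sqrt r\,\omega=480\sqrt{c_0},\qquad\theta\mu(\Xi)\le C,$$

with $C$ independent of $c_0$. By (8), $\|\mathcal A\Xi\|_m^2\le Cc_0$. The new residual therefore has norm at most $C\sqrt{c_0}\le1/2$.

### D. Counting the halvings

Let $h_i$ be the total number of halvings on side $i$. Each halving on side $i$ in Step 1 lowers $\|R\|_m^2/\nu^2$ by at least $3/(4t_i)$. In Step 2 it lowers $\|Z\|_F^2/\nu^2$ by at least that amount. In each round, these quantities start at no more than $1$ and $16$.

For Step 3, use the potential

$$\varphi(W)=4\theta\log\det(I+W^\top W/\omega^2).$$

A halving on side 1 along $v$ changes it by

$$4\theta\log\det\big(I-\tfrac34W^{\natural\top}(vv^\top\cdot W^\natural)\big)\le-3\theta\,v^\top L_1(W^\natural)v.$$

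Side 2 is symmetric. Thus no halving increases the potential, and each one in Step 3 lowers it by at least $3/(4t_i)$.

Follow the potential of the current iterate through the algorithm. We have $WW^\top\preceq2XX^\top+2ZZ^\top$. Also $\log\det(I+J+J')\le\log\det(I+J)+\mathrm{tr}J'$ for $J,J'\succeq0$. Therefore

$$\varphi(X+Z)\le\varphi(X)+4\theta r\log2+8\theta\|Z\|_F^2/\omega^2\le\varphi(X)+1.$$

Truncation does not increase $\varphi$. Replacing $\omega$ by $\omega/2$ adds at most $4\theta r\log4\le1$. The potential starts at zero and stays nonnegative, so its total decrease is at most $2T$. Hence

$$h_1/t_1+h_2/t_2\le\tfrac43(1+16+2)T\le26T.$$

Now return to the original coordinates. The final scaled error $\Delta=P_1\cdot(X^\star-\widetilde X)\cdot P_2^\top$ satisfies $\|\mathcal A\Delta\|_m\le2\cdot2^{-T}\nu_0$. Lemma 1 gives projections $\Pi^0_i$ of corank at most $\theta t_i$ with $\|\Pi^0_1\cdot\Delta\cdot\Pi^0_2\|_F\le3\cdot2^{-T}\nu_0$.

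Put $a=T/(2\kappa)$. The contraction $P_i$ has determinant $2^{-h_i}$, so at most $h_i/a\le52\kappa t_i$ of its singular values lie below $2^{-a}$. By interlacing, $\Pi_i^0P_i$ has at most $53\kappa t_i$ such singular values. Let $\Pi_i$ project onto its remaining right singular vectors. Then $\Pi_i=J_i\Pi^0_iP_i$ for some $J_i$ with $\|J_i\|\le2^a$. Thus

$$\|\Pi_1\cdot(X^\star-\widetilde X)\cdot\Pi_2\|_F\le4^a\cdot3\cdot2^{-T}\nu_0,$$

as claimed. ∎

## VII. Proofs of Theorems 6 and 2

Write $X^\star=UV^\top$, where $U$ has $r$ orthonormal columns. Then $\|V\|_F\le1$ and $\sigma_r(V)\ge\beta$. We view the columns of a factor on side $i$ as $q_i\times n_i$ matrices, and write $\Pi\cdot U$ for left multiplication of each by $\Pi$.

Put $b=\beta^2/4$ and $k_i=\lceil\rho_i/4\rceil$. Call a factor $U'$ on side $i$ *regular* if

$$\|U'\|\le2,\qquad\sigma_{k_i}(U'z)\ge b\|z\|/\sqrt{k_i}\quad(z\in\mathbb R^r).$$

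A regular factor has $\sigma_r(U')\ge b$.

**Lemma 3.** *If $\Pi$ has corank at most $\rho_1/2$ and $\|U'-\Pi\cdot U\|_F\le b$, then $U'$ is regular. The same holds for $V$ on side 2.*

*Proof.* The norm bound is immediate. Let $\|z\|=1$. Since $2k_1-1+\lfloor\rho_1/2\rfloor\le\rho_1$, interlacing and (3) give $\sigma_{2k_1-1}(\Pi Uz)\ge\beta^2/\sqrt{\rho_1}$. By Weyl's inequality,

$$\sigma_{k_1}(U'z)\ge\beta^2/\sqrt{\rho_1}-b/\sqrt{k_1}\ge b/\sqrt{k_1}.$$

For $V$, use $\|Vz\|_F\ge\beta$ in the same argument. ∎

**Lemma 4.** *Let $U'$ be a fixed regular left factor with columns $A'_\alpha$. Let $\mathcal V\subseteq(\mathbb R^{n_2})^r$ be a fixed subspace of dimension $v\le m'\rho_1/8$. For $m'$ Gaussian covariates, define*

$$\Phi x=\frac1{\sqrt{m'}}\Big(\sum_\alpha A'_\alpha B_kx_\alpha\Big)_{k\le m'},\qquad x\in\mathcal V.$$

*With probability at least $1-p$, all $x\in\mathcal V$ satisfy $\|\Phi x\|\ge\lambda\|x\|$, where $\lambda=cb^2p^2/r$. The transposed statement holds for right factors.*

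*Proof.* Assume $v\ge1$, and fix $x$ with $\|x\|\ge1/2$. There is a unit vector $y$ for which $z=(\langle x_\alpha,y\rangle)_\alpha$ has norm at least $1/(2\sqrt r)$. The $k$th sum defining $\Phi x$ equals $(U'z)B_ky$ plus an independent Gaussian vector. Thus the covariance of $\Phi x$ has at least $n=m'k_1\ge2v$ eigenvalues of size at least $b^2/(4rn)$. The bound $\Pr(\chi_n^2\le ns^2)\le(\sqrt e\,s)^n$ gives, for small $c$,

$$\Pr\big(\|\Phi x\|\le5\lambda/\sqrt p\big)\le\Big(\frac{17\lambda\sqrt r}{b\sqrt p}\Big)^{2v}.\tag{11}$$

Since $\mathbb E\|\Phi\|_F^2\le4v$, we have $\|\Phi\|_F^2\le8v/p$ with probability at least $1-p/2$. Suppose this holds and some unit $x_0\in\mathcal V$ has $\|\Phi x_0\|\le\lambda$.

By Markov's inequality, at least half of the points $u$ in the unit ball of $\mathcal V$ have $\|\Phi u\|\le4/\sqrt p$. The corresponding points $x_0+\lambda u$ belong to

$$\{x\in\mathcal V:\ 1/2\le\|x\|\le2,\ \|\Phi x\|\le5\lambda/\sqrt p\}.$$

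This set therefore has volume at least $\lambda^v/2$, in units of the unit ball. By (11), its expected volume is at most $(578\lambda^2r/(b^2p))^v$. The supposed event thus has probability at most $2(578cp)^v\le p/2$. ∎

**Proof of Theorem 6.** Write $x\lesssim\varepsilon$ for $x\le(2r/(\beta p))^C\varepsilon$. Taking the exponent in the theorem large enough, we may assume that each of the finitely many quantities so bounded below is at most $b$.

For a fixed operator $\Xi$, we have $\mathbb E\|\mathcal A\Xi\|_m^2=\|\Xi\|_F^2$. We use Markov's inequality for such terms and for the noise. Each such use, and each use of Lemma 4, is conditional on earlier batches and has failure probability a small constant times $p$.

*Aligning the factors.* By Lemma 3, $\Pi_2\cdot V$ is regular. With $+$ denoting the pseudoinverse, define

$$\widetilde U=(\widetilde X\cdot\Pi_2)\big((\Pi_2\cdot V)^\top\big)^+.$$

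Then $\|\Pi_1\cdot(\widetilde U-U)\|_F\le\varepsilon/b$, so $\Pi_1\cdot\widetilde U$ is regular. The $r$ columns of $\widetilde U$ are therefore independent. They lie in the column space of $\widetilde X$, so $\widetilde X=\widetilde U\widetilde V^\top$ for some $\widetilde V$. With $\Gamma=V-\widetilde V$,

$$X^\star-\widetilde X=\widetilde U\Gamma^\top+(U-\widetilde U)V^\top.$$

Applying both projections gives $\|\Pi_2\cdot\Gamma\|_F\lesssim\varepsilon$. Put $\Gamma_0=(I-\Pi_2)\cdot\Gamma$. Applying only $\Pi_1$ gives

$$\Pi_1\cdot(X^\star-\widetilde X)=(\Pi_1\cdot\widetilde U)\Gamma_0^\top+\Xi,\qquad\|\Xi\|_F\lesssim\varepsilon.\tag{12}$$

*First batch.* Let $S$ be the stack of residuals divided by $\sqrt{m_1}$. Form $S'$ by multiplying each block by $\Pi_1$ on the left and $\Pi_2$ on the right. Then $\|S'\|_F\lesssim\varepsilon$, and

$$\mathrm{rank}(S-S')\le m_1\rho_1/8+\rho_2/8\le\rho_2/2.$$

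The Eckart–Young theorem gives $\|S\widehat\Pi\|_F\lesssim\varepsilon$. By (12), the responses of $(\Pi_1\cdot\widetilde U)\Gamma_0^\top$, multiplied by $\widehat\Pi$, have empirical norm $\lesssim\varepsilon$.

Let $\Gamma_{0,\alpha}$ be the columns of $\Gamma_0$, and put $x(w)=(\Gamma_{0,\alpha}^\top w)_\alpha$ for $w\in\mathbb R^{q_2}$. These vectors form a fixed space of dimension at most $\rho_2/8\le m_1\rho_1/8$. Apply Lemma 4 to this space and the factor $\Pi_1\cdot\widetilde U$. Summing squares as $w$ ranges over the columns of $\widehat\Pi$ gives $\|\widehat\Pi\cdot\Gamma_0\|_F\lesssim\varepsilon$. Hence $V'=\widehat\Pi\cdot\widetilde V$ satisfies $\|V'-\widehat\Pi\cdot V\|_F\lesssim\varepsilon$ and is regular.

*Second batch.* The fit has the form $U_1V'^\top$. The candidate $UV'^\top$ has residual $\lesssim\varepsilon$, so $(U_1-U)V'^\top$ has empirical norm $\lesssim\varepsilon$. Apply the transposed Lemma 4 on the whole space of dimension $rn_1$, and sum squares over the response rows. This gives $\|U_1-U\|_F\lesssim\varepsilon$. Thus $U_1$ is regular and spans the column space of the fit.

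*Third batch.* The fit is $\widehat X=U_1V_1^\top$. Comparison with $U_1V^\top$ and Lemma 4 give $\|V_1-V\|_F\lesssim\varepsilon$. Therefore $\|\widehat X-X^\star\|_F\lesssim\varepsilon$. ∎

**Proof of Theorem 2.** Reserve $O(rm_\star)$ observations for Theorem 6. On the rest, run balanced IHT with

$$t_i=\frac{\rho_i}{424\kappa},\qquad T=\lceil\log_2(1/\zeta)\rceil,\qquad\nu_0=\frac4{\sqrt{p\theta}}.$$

Abort if the halving bound of Theorem 5 is exceeded. This enforces the running time.

Theorem 4 gives (5) with probability at least $1-e^{-n_1-n_2}$. With probability at least $1-p/2$, Markov's inequality gives $\|\mathcal AX^\star\|_m\le2/\sqrt p$ and $\|E\|_m\le2\zeta/\sqrt p$. Theorem 5 then applies, with coranks at most $\rho_i/8$ and error at most $\varepsilon=3\nu_0\zeta^{1-1/\kappa}$. Condition on these observations and apply Theorem 6. ∎

## VIII. Proofs of Corollary 1 and Theorem 3

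**Proof of Corollary 1.** We treat the left side and may assume $q_1\ge r$. Let $A_0,\dots,A_{r-1}$ be the matrices obtained by contracting the left cores. Their span contains $\mathcal U_1$.

Consider the complex cores for which $\mathrm{rank}\sum_\alpha z_\alpha A_\alpha\le q_1-r$ for some $z\ne0$. They form an algebraic set, because projection along projective space preserves Zariski closedness. One example outside this set shows that its real points have measure zero.

Number all indices from zero. Let the $(\alpha',\alpha)$ entry of $X_j(s,u)$ be one if $s<e_j$ and $s+\alpha=u+e_j\alpha'$, and zero otherwise. These cores perform addition in mixed radix, with the least significant digit next to the cut. Carries never exceed $r-1$, and overflow at the first site gives zero. After deleting zero columns, $A_\alpha$ is therefore the $\alpha$th power of the nilpotent shift on $\mathbb R^{q_1}$. Hence $\sum_\alpha z_\alpha A_\alpha$ has rank $q_1-\min\{\alpha:z_\alpha\ne0\}\ge q_1-r+1$.

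It follows that

$$m_\star\le r\,\frac{\max\{n_1q_1,n_2q_2\}}{q_1q_2},$$

which equals $rd^{(N-M)/2}$ at a balanced cut. If both $q_i\ge2r$, the factor $r$ can be replaced by $2$. ∎

**Proof of Theorem 3.** In this proof, view $X^\star$ as a $d^M\times d^N$ matrix $X$. Its rows are orthonormal. Given $X$, the expected Hermite generating function of the data is thus $\exp(\sum_kw_k^\top Xu_k)$.

For two matrices $X,X'$, the inner product of the orthonormal Hermite coefficients of degree $2j$ is, by MacMahon's master theorem,

$$a_j=[z^j]\det(I-zXX'^\top)^{-m}=[z^j]\exp\Big(m\sum_{l\ge1}\frac{z^l}{l}\,\mathrm{tr}\big((XX'^\top)^l\big)\Big).$$

Odd degrees vanish. By Cauchy–Schwarz, the left side of the theorem is at most $\mathrm{Var}_{\mathbb Q}(f)\sum_{j=1}^{\ell}\mathbb Ea_j$, where $X,X'$ are independent draws.

We have $XX'^\top=gO$. Here $g$ is a product of $N-M$ independent inner products of uniform unit vectors, and $O$ is an independent Kronecker product of $M$ independent uniform permutation matrices. Standard spherical moments give $\mathbb E|g|^j\le(j/d)^{j(N-M)/2}$.

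Let $\xi_i$ count the points in cycles of length at most $\ell$ in the $i$th permutation, and put $\tau=\prod_i(1+\xi_i)$. Then $|\mathrm{tr}\,O^l|\le\tau$ for $l\le\ell$. For $j\le\ell$, this gives

$$|a_j|\le|g|^j[z^j](1-z)^{-m\tau}\le(m\tau|g|)^j.$$

The number of cycles of any given length has all factorial moments at most one, so its $L^j$ norm is at most $j$. Thus $\|1+\xi_i\|_{L^j}\le1+\ell^2(\ell+1)/2\le\ell^3$. Independence gives $\mathbb E|a_j|\le(m\ell^{3N}d^{-(N-M)/2})^j$. ∎

## IX. Proofs of Theorem 7 and Proposition 1

**Proof of Theorem 7.** Partition a train or ring into $J=\lceil K/L\rceil$ intervals of at most $L$ sites. Each block has rank at most $R=r^2$ against the remaining sites. For a grid, use $J\le(\sqrt K/L+1)^2$ blocks of side at most $L$, with $R=r^{4L}$. In either case, a large constant $L$ gives

$$\Lambda:=(2R)^J\le C2^{\epsilon K/2}.$$

Choose a symmetric $1/2$-net of the unit sphere in each block space. These spaces have bounded dimension. The set $\mathcal S$ of products of net points therefore has size at most $C^K$, and it does not depend on $X^\star$.

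Expand $X^\star$ in orthonormal bases of its block supports. There are at most $R^J$ product terms, each of norm at most one. The unit ball of each block lies in twice the convex hull of its net. Hence $X^\star\in\Lambda\,\mathrm{conv}\,\mathcal S$.

Let $\widehat X$ minimize $\max_{S\in\mathcal S}|\langle S,\mathcal A^\dagger Y-Z\rangle|$ over $Z\in\Lambda\,\mathrm{conv}\,\mathcal S$. This is a linear program. If $\xi$ is the objective value at $X^\star$, then

$$\|\widehat X-X^\star\|_F^2\le2\Lambda\max_{S\in\mathcal S}|\langle S,\widehat X-X^\star\rangle|\le4\Lambda\xi.$$

For fixed $S$, the variable $\langle S(B_k),Y_k\rangle$ is a Gaussian quadratic form with mean $\langle S,X^\star\rangle$. Its matrix has Frobenius norm at most $\|X^\star\|_{\rm op}+\gamma$. Apply (6) to the average over $k$, with $x=\log(2|\mathcal S|)+K$. A union bound gives $\xi\le CK(\|X^\star\|_{\rm op}+\gamma)/\sqrt m$ with probability at least $1-e^{-K}$. Finally, $K\le C2^{\epsilon K/2}$. ∎

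**Proof of Proposition 1.** The TT-SVD error is at most $\sqrt{K-1}$ times the best approximation error at the prescribed ranks [3]. The rounded train $\widetilde X$ thus has $\delta:=\|\widetilde X-X^\star\|_F\le2\sqrt K\varepsilon$.

At cut $j$, let $\mathsf P_j$ and $\mathsf Q_j$ project the left and right modes onto the spans of the left and right partial products of $\widetilde X$. Put $\mathsf P_0=\mathsf Q_K=I$. The $\mathsf P_j$ are decreasing, and $\mathcal T=\sum_j\mathrm{range}(\mathsf P_{j-1}\mathsf Q_j)$ has dimension at most $D$. Modulo $\mathcal T$, the tensor $X^\star$ equals the orthogonal sum

$$\sum_{j<K}(\mathsf P_{j-1}-\mathsf P_j)(I-\mathsf Q_j)X^\star.$$

In the unfolding at cut $j$,

$$(I-\mathsf P_j)X^\star(I-\mathsf Q_j)=(I-\mathsf P_j)(X^\star-\widetilde X)(X^\star)^+(X^\star-\widetilde X)(I-\mathsf Q_j).$$

Each summand therefore has norm at most $\delta^2/\underline\sigma$. The projection $X_{\mathcal T}$ of $X^\star$ onto $\mathcal T$ satisfies $\|X^\star-X_{\mathcal T}\|_F\le\sqrt K\delta^2/\underline\sigma$.

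By (6) and a net argument, with probability at least $1-e^{-D}$, the map $\mathcal A$ preserves squared norms within a factor two on $\mathcal T+\mathbb RX^\star$. By a chi-square tail bound, with probability at least $1-e^{-D}$, the projection of the noise onto $\mathcal A\mathcal T$ has squared empirical norm at most $5\gamma^2D/m'$. On these events the least-squares solution $\widehat X$ satisfies

$$\|\mathcal A(\widehat X-X_{\mathcal T})\|_{m'}\le\|\mathcal A(X^\star-X_{\mathcal T})\|_{m'}+\gamma\sqrt{5D/m'},$$

and the claim follows. ∎
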